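# How much the regenerative estimate of the convergence rate can lose in the M/G/∞ system with subexponential service times

Claude

*Autonomous unpublished manuscript*

### Abstract

For the initially empty $M/G/\infty$ system we compare the true distance $\varphi(t)$ to the stationary regime with the integrated tail $V(t)$ of the regeneration period, on which the general regenerative estimates are based. If the service time is subexponential with tail $O(x^{-\alpha})$, $\alpha>1$, then $V(t)\le\varphi(t)^{1-1/\alpha}$ for large $t$. We construct a subexponential distribution with finite moment of order $\alpha$ for which this exponent is attained along a sequence of times, at every arrival rate. The second-order term is also found, with its exact constant. If only the mean is assumed finite, there is no universal bound for $V$ in terms of $\varphi$. For $\alpha>1$, sharp results of the same kind hold for the busy period and for the $GI/G/1$ waiting time.

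## 1. Introduction

Customers arrive at an infinite-server system in a Poisson flow of rate $\lambda$. Their service times $S,S_1,S_2,\dots$ are independent, with a continuous distribution function $B$, tail $\overline B=1-B$ and finite mean $b$. Put
$$\rho=\lambda b,\qquad \rho(t)=\lambda\int_0^t\overline B(x)\,dx,\qquad I(t)=\int_t^\infty\overline B(x)\,dx .$$
The number of customers $Q(t)$, with $Q(0)=0$, is a regenerative process. A regeneration period consists of a busy period and an independent exponential idle period. We write $G$ for the distribution function of the busy period, $F$ for that of the regeneration period, and $\mu$ for the mean of $F$. Let $P_k(t)=P(Q(t)=k)$, $P_k=\lim_{t\to\infty} P_k(t)$, and
$$\varphi(t)=\sup_k|P_k(t)-P_k|,\qquad V(t)=\int_t^\infty\overline F(y)\,dy .$$

Golovastova [1] estimated $\varphi(t)$ in two ways. The exact formulas give a bound of order $I(t)$. The theory of regenerative processes (see also [2]) gives, for sufficiently regular heavy tails, the bound $(1+\epsilon)V(t)/\mu$. When $\overline B$ varies regularly with index $-\alpha$, $\alpha>2$, she obtains $\overline G\sim e^\rho\overline B$, so the two bounds have the same order. Her paper also introduces the class of subexponential service times, but does not carry the regenerative estimate over to it. We determine how much of the agreement survives in that class.

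Earlier positive results need conditions other than subexponentiality of $B$. Boxma [3] treated regular variation. Jelenković and Lazar [4] obtained the asymptotics of $\int_t^\infty\overline G$ when the integrated tail distribution of $B$ is subexponential, and that of $\overline G$ when $B$ lies in Klüppelberg's class $\mathcal S^*$; see also Daley [5] and Makowski [6].

The closest negative result is due to Denisov, Foss and Korshunov [7, Section 6]. They constructed a subexponential distribution with finite mean whose integrated tail distribution is not subexponential. Their example has an eventually decreasing hazard rate, and for such distributions one still has $\log V\sim\log\varphi$ (see the remark in Section 4.1).

We show that a whole power can be lost, and we find which one. Among subexponential distributions with $\overline B(x)=O(x^{-\alpha})$, $\alpha>1$, the worst case is
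$$V(t)=\varphi(t)^{1-1/\alpha}\exp\Big\{-\Big(\tfrac{\sqrt{2(\alpha-1)}}{\alpha}+o(1)\Big)\sqrt{L\log L}\Big\},\qquad L=\log\frac1{\varphi(t)} .$$
The right side is an upper bound for every distribution in the class, and one explicit distribution attains it along a sequence of times. For instance, with finite variance the regenerative method may give only about the square root of the true rate. The same example shows that the Pakes–Veraverbeke formula for the $GI/G/1$ waiting time can fail for subexponential service times even on the logarithmic scale. The theorems are stated in Section 4.

## 2. Results used. Subexponential service times

The distribution $B$ is *subexponential* if $\overline B>0$ everywhere and $P(S_1+S_2>t)\sim2\overline B(t)$ as $t\to\infty$. The lower limit of $P(S_1+S_2>t)/\overline B(t)$ is always at least 2, so only the upper limit has to be checked. Every subexponential distribution satisfies $\overline B(t-1)\sim\overline B(t)$. For these facts see [8].

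We regard $\overline B$ and $I$ as functions on $\mathbb R$, with $\overline B=1$ on the negative half-line. Call a nonincreasing function $\Psi:\mathbb R\to(0,\infty)$ *slowly decreasing* if for every $\eta>0$ there is $C_\eta$ such that
$$\Psi(t-y)\le C_\eta e^{\eta y}\Psi(t),\qquad t\in\mathbb R,\ y\ge0. \tag{1}$$

**Property 1.** *If $B$ is subexponential, then $\overline B$ and $I$ are slowly decreasing, and $\overline B/I$ is bounded.*

Indeed, choose $t_0$ so that $\overline B(t-1)\le e^\eta\overline B(t)$ for $t\ge t_0$. Iteration gives (1) for $\overline B$, with $C_\eta=e^\eta/\overline B(t_0)$, and integration gives it for $I$. The last assertion follows from $I(t)\ge\overline B(t+1)$.

**Property 2.** *If $B$ is subexponential, there is $M\ge1$ such that, for all $n\ge1$ and real $t$,*
$$P(S_1+\dots+S_n>t)\le M^{n-1}\overline B(t),\qquad E(S_1+\dots+S_n-t)^+\le M^{n-1}I(t).$$

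Take $M=\sup_tP(S_1+S_2>t)/\overline B(t)$. The first inequality follows by induction and the second by integration.

The busy period is described by Stadje's formula [9], which is also the basis of [1].

**Theorem 1** (Stadje). *Let $c(t)=\lambda\overline B(t)e^{-\rho(t)}$ for $t\ge0$. Then $\lambda\overline G(t)=\sum_{n\ge1}c^{*n}(t)$.*

We shall need only the following facts about $c$:
$$\lambda e^{-\rho}\overline B(t)\le c(t)\le\lambda\overline B(t),\qquad\int_0^\infty c(t)\,dt=1-e^{-\rho}<1. \tag{2}$$

## 3. The rate given by the exact formulas

The variable $Q(t)$ is Poisson with mean $\rho(t)$, and the limit law is Poisson with mean $\rho=\rho(t)+\lambda I(t)$; see [1]. The limit law is therefore obtained by adding to $Q(t)$ an independent Poisson variable, which is nonzero with probability at most $\lambda I(t)$. On the other hand, $P_0(t)-P_0=e^{-\rho}(e^{\lambda I(t)}-1)$. Hence, for every $B$ and $t\ge0$,
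$$\lambda e^{-\rho}I(t)\le\varphi(t)\le\lambda I(t). \tag{3}$$
So the order of the explicit estimate in [1] cannot be improved, and it remains to compare $V$ with $I$.

## 4. The rate given by the theory of regenerative processes

No estimate that uses only the distribution $F$ can be of smaller order than $V$. To see this, let $Z(t)$ be the age process of a renewal process with interarrival distribution $F$ and $Z(0)=0$. It is regenerative with period distribution $F$, and its limit law has density $\overline F/\mu$. Since $Z(t)\le t$, the choice $\Gamma=(t,\infty)$ gives
$$\sup_\Gamma|P(Z(t)\in\Gamma)-P(Z(\infty)\in\Gamma)|\ge V(t)/\mu .$$
A lower bound for $V$ is thus a lower bound for every estimate, uniform in the event, that holds for all regenerative processes with the given $F$.

Fix $\alpha>1$ and put
$$\theta=1-\frac1\alpha,\qquad\kappa_G=\sqrt{\frac2\alpha},\qquad\kappa_V=\sqrt{\frac{2\theta}\alpha}=\frac{\sqrt{2(\alpha-1)}}\alpha .$$
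Let $\Lambda(L)=\sqrt{L\log L}$ for $L\ge e$ and $\Lambda(L)=\sqrt e$ for $L<e$. For $\kappa\ge0$ define
$$\Phi_\kappa(u)=u^\theta\exp\{-\kappa\Lambda(\log(1/u))\},\qquad u>0 .$$
The function $\Lambda$ is nondecreasing and has Lipschitz constant at most 1. Hence $\Phi_\kappa$ is increasing and
$$\Phi_\kappa(zu)\le z^{\theta+\kappa}\Phi_\kappa(u),\qquad z\ge1. \tag{4}$$
By (3) and (4), $\Phi_\kappa(\varphi(t))$ and $\Phi_\kappa(I(t))$ have the same order.

**Theorem 2.** *Let $B$ be subexponential and $\overline B(x)=O(x^{-\alpha})$, where $\alpha>1$. Then for every $\lambda>0$, as $t\to\infty$,*
$$\overline G(t)=o\big(\Phi_\kappa(\overline B(t))\big)\quad\text{if }0\le\kappa<\kappa_G,\qquad V(t)=o\big(\Phi_\kappa(\varphi(t))\big)\quad\text{if }0\le\kappa<\kappa_V .$$

**Theorem 3.** *For every $\alpha>1$ there is an absolutely continuous subexponential distribution $B$ with $ES^\alpha<\infty$ such that, for every $\lambda>0$,*
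$$\limsup_{t\to\infty}\frac{\overline G(t)}{\Phi_\kappa(\overline B(t))}=\infty\quad\text{if }\kappa>\kappa_G,\qquad\limsup_{t\to\infty}\frac{V(t)}{\Phi_\kappa(\varphi(t))}=\infty\quad\text{if }\kappa>\kappa_V .$$

We make no claim at the critical values of $\kappa$ themselves. The moment condition alone does not give Theorem 2: with a bounded service time, $\varphi$ eventually vanishes while $V$ stays positive.

A busy period is at least as long as its first service, so $\overline G\ge\overline B$ and $V\ge I$. Since $\log\Phi_\kappa(u)\sim\theta\log u$ as $u\to0$, the two theorems give the following.

**Corollary.** *Under the conditions of Theorem 2,*
$$\liminf_{t\to\infty}\frac{\log\overline G(t)}{\log\overline B(t)}\ge1-\frac1\alpha,\qquad\liminf_{t\to\infty}\frac{\log V(t)}{\log\varphi(t)}\ge1-\frac1\alpha .$$
*Both are equalities for the distribution of Theorem 3. If $B$ is subexponential and all its moments are finite, both ratios tend to 1.*

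When only the mean is finite, the loss can be arbitrary.

**Theorem 4.** *Let $\psi$ be a positive nondecreasing function on $(0,\infty)$ with $\psi(0+)=0$. There is an absolutely continuous subexponential distribution $B$ with finite mean such that $\limsup_{t\to\infty}V(t)/\psi(\varphi(t))=\infty$ for every $\lambda>0$.*

### 4.1 Subexponential tails. The upper estimate

Let $\Delta$ be either $(0,1]$ or $(0,\infty)$. For a measure $\nu$ on $[0,\infty)$ of mass less than 1, put $U_\nu=\sum_{n\ge0}\nu^{*n}$. For $A>0$ put
$$f_A(x)=\overline B(x)\mathbf 1\{x>A\},\qquad J_m(t)=\int_{t+\Delta}f_A^{*m}(x)\,dx .$$
The first lemma is a standard truncation argument. It shows that short summands can be ignored.

**Lemma 1.** *Let $\Psi$ be slowly decreasing. Suppose that for every $\delta>0$ there are arbitrarily large $A$ for which, with some $C$,*
$$J_m(t)\le C\delta^m\Psi(t),\qquad m\ge1,\ t\ge0. \tag{5}$$
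*Let $\nu$ have mass $q<1$ and a density bounded by $K\overline B$. Then $U_\nu(t+\Delta)\le C'\Psi(t)$ for some $C'$ and all $t$.*

*Proof.* Choose $q_1>q$ and $\delta>0$ with $q_1+K\delta<1$. Choose $A$ so that (5) holds and $I(A)\le\delta$, and then $\eta>0$ with $qe^{\eta A}\le q_1$. Let $\nu_0$ and $\nu_1$ be the restrictions of $\nu$ to $[0,A]$ and $(A,\infty)$. We may assume $C\ge1/\Psi(0)$. Then
$$\nu_1^{*m}(t+\Delta)\le C(K\delta)^m\Psi(t),\qquad m\ge0,\ t\in\mathbb R .$$
For $t<0$ this holds because the mass of $\nu_1$ is at most $K\delta$. For $t\ge0$ it follows from (5), the left side being zero if $m=0$.

By (1), $(\nu_0^{*j}*\nu_1^{*m})(t+\Delta)\le CC_\eta q_1^j(K\delta)^m\Psi(t)$. Expanding $(\nu_0+\nu_1)^{*n}$, we obtain
$$U_\nu(t+\Delta)\le CC_\eta\Psi(t)\sum_{n\ge0}(q_1+K\delta)^n .\qquad\square$$

We treat two cases together:

- case I: $\Delta=(0,1]$, $H=\overline B$, $a=1$;
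- case II: $\Delta=(0,\infty)$, $H=I$, $a=\theta$.

**Lemma 2.** *Let $B$ satisfy the conditions of Theorem 2 and let $0\le\kappa<\sqrt{2a/\alpha}$. In both cases, $\Psi=\Phi_\kappa(H)$ satisfies the conditions of Lemma 1.*

*Proof.* The function $\Psi$ is slowly decreasing by Property 1 and (4). Since $\theta<\alpha-1$, we can fix $\epsilon\in(0,a/2)$ such that
$$\theta+\epsilon<\alpha-1,\qquad\kappa<\sqrt{2(a-2\epsilon)(1-\epsilon)/\alpha}. \tag{6}$$
Fix $C_0\ge M$ such that $\overline B\le C_0I$ and $\overline B(e^{\ell-1})\le C_0e^{-\alpha\ell}$ for all $\ell\ge1$. Given $\delta>0$, take $A=e^{\ell_0}$, where $\ell_0\ge3$ is any integer so large that
$$\int_A^\infty x^{\theta+\epsilon}\overline B(x)\,dx\le\delta,\qquad\frac{C_0}{\epsilon\ell_0^{\epsilon}}\le\delta. \tag{7}$$

*Step 1. Representation as a volume.* Let $t\ge0$. Since $f_A(x)=P(A<x<S)$,
$$J_m(t)=E\operatorname{vol}\Big\{x\in\mathbb R^m:\ A<x_i<S_i\text{ for all }i,\ \ \sum_{i=1}^m x_i\in t+\Delta\Big\}.$$
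If this set is nonempty, then every $S_i$ exceeds $A$ and their sum exceeds $t$. Select the $S_i$ in decreasing order until the sum of those selected first exceeds $t$. Let $n$ be the number selected. The last of them lies in $(e^{\ell-1},e^\ell]$ for some integer $\ell>\ell_0$. The excess of the selected sum over $t$ is at most $e^\ell$, and so is each unselected $S_i$.

Define
$$D_n=S_1+\dots+S_n-t,\qquad\mathcal E_{n,\ell}=\{S_1,\dots,S_n>e^{\ell-1},\ 0<D_n\le e^\ell\},$$
$$\tau_\ell(dx)=\overline B(x)\mathbf 1\{A<x\le e^\ell\}\,dx,\qquad v_n(d)=\operatorname{vol}\Big\{y\in(0,\infty)^n:\ d-\sum_{i=1}^n y_i\in\Delta\Big\}.$$
There are $\binom mn$ choices of the selected indices. For these indices substitute $y_i=S_i-x_i$ and drop the upper restrictions on $y_i$. For the other indices, integrate out $S_i$ and denote the sum of the $x_i$ by $z$. By symmetry and independence,
$$J_m(t)\le\sum_{n=1}^m\binom mn\sum_{\ell>\ell_0}T_{n,\ell},\qquad T_{n,\ell}=E\Big[\int v_n(D_n+z)\,\tau_\ell^{*(m-n)}(dz);\ \mathcal E_{n,\ell}\Big]. \tag{8}$$

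*Step 2. The unselected summands.* In case I we have $v_n(d)\le d^{n-1}/(n-1)!$, and in case II we have $v_n(d)=d^n/n!$. So for any $\sigma>0$,
$$v_n(d)\le\sigma^{1-n}e^{\sigma d}\quad\text{(case I)},\qquad v_n(d)\le d\,\sigma^{1-n}e^{\sigma d}\quad\text{(case II)}.$$
As in inequalities of Fuk–Nagaev type, we match $\sigma$ to the truncation level by taking $\sigma=\epsilon\ell e^{-\ell}$.

For $A<x\le e^\ell$ we have $x\le e^{\ell/\alpha}x^\theta$. We also have $e^{\sigma x}\le x^\epsilon$, because $(\log x)/x$ decreases on $[e,\infty)$. By (7), for $j\ge0$,
$$\int e^{\sigma z}\tau_\ell^{*j}(dz)\le\delta^j,\qquad\int ze^{\sigma z}\tau_\ell^{*j}(dz)\le je^{\ell/\alpha}\delta^j .$$
On $\mathcal E_{n,\ell}$ we have $e^{\sigma D_n}\le e^{\epsilon\ell}$. Therefore
$$T_{n,\ell}\le\delta^{m-n}(\epsilon\ell)^{1-n}e^{\epsilon\ell}R_{n,\ell}, \tag{9}$$
where
$$R_{n,\ell}=\begin{cases}e^{(n-1)\ell}P(\mathcal E_{n,\ell})&\text{in case I},\\[2pt] e^{(n-1)\ell}\big(E[D_n;\mathcal E_{n,\ell}]+me^{\ell/\alpha}P(\mathcal E_{n,\ell})\big)&\text{in case II}.\end{cases}$$

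*Step 3. The selected summands.* Write $H(t)=e^{-L}$. Independence, Property 2 and the choice of $C_0$ give, in both cases,
$$P(\mathcal E_{n,\ell})\le C_0^n\min\{e^{-\alpha n\ell},e^{-L}\}.$$
In case II they also give
$$E[D_n;\mathcal E_{n,\ell}]\le C_0^n\min\{e^{\ell-\alpha n\ell},e^{-L}\}.$$
Considering $s\ge L/\alpha$ and $s<L/\alpha$ separately, we see that for every real $s$,
$$e^s\min\{e^{-\alpha s},e^{-L}\}\le\exp\{-\theta L-(L/\alpha-s)^+\}.$$
Apply this with $s=n\ell$ to the probability, and with $s=n\ell-\ell/\alpha$ to the expectation. In both cases the result is
$$R_{n,\ell}\le(m+1)C_0^n\exp\{-\theta L-a\ell-(L/\alpha-n\ell)^+\}. \tag{10}$$

*Step 4. Summation.* By (7), $(\epsilon\ell)^{1-n}C_0^n\le\ell\,\delta^n\ell^{-(1-\epsilon)n}$. Since $0<(\log\ell)/\ell\le1$,
$$n\log\ell+(L/\alpha-n\ell)^+\ge\frac{\log\ell}\ell\big(n\ell+(L/\alpha-n\ell)^+\big)\ge\frac{L^+\log\ell}{\alpha\ell}.$$
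Thus (9) and (10) yield
$$T_{n,\ell}\le(m+1)\delta^m\,\ell e^{-\epsilon\ell}\,e^{-\theta L-N(L)},\qquad N(L)=\inf_{\ell\ge3}\Big[(a-2\epsilon)\ell+(1-\epsilon)\frac{L^+\log\ell}{\alpha\ell}\Big].$$

Let $L\to\infty$. If $\ell\le\sqrt L/\log L$, the second term in the brackets is at least $(1-\epsilon)\alpha^{-1}\sqrt L\log L$, which is of larger order than $\Lambda(L)$. Otherwise $\log\ell\ge(\frac12-o(1))\log L$, and the sum in the brackets is at least
$$2\sqrt{(a-2\epsilon)(1-\epsilon)\alpha^{-1}L\log\ell}\ \ge\ \Big(\sqrt{2(a-2\epsilon)(1-\epsilon)/\alpha}-o(1)\Big)\Lambda(L).$$
By (6), and since $N\ge0$, there is $C_1$ with $N(L)\ge\kappa\Lambda(L)-C_1$ for all $L$.

The series $\sum\ell e^{-\epsilon\ell}$ converges and $(m+1)2^m\le4^m$. So (8) gives $J_m(t)\le C(4\delta)^m\Psi(t)$. As $\delta$ was arbitrary, this proves (5). $\square$

*Proof of Theorem 2.* By (2), Lemmas 1 and 2 apply to $\nu(dx)=c(x)\,dx$. By Theorem 1,
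$$\lambda\int_{t+\Delta}\overline G(x)\,dx=U_\nu(t+\Delta)\le C'\Psi(t),\qquad t\ge0 .$$
In case I, monotonicity of $\overline G$ and (1) give $\lambda\overline G(t)\le C'\Psi(t-1)=O(\Psi(t))$.

In case II, conditioning on the idle period gives
$$V(t)=\mu e^{-\lambda t}+\int_0^t\lambda e^{-\lambda y}\int_{t-y}^\infty\overline G(x)\,dx\,dy .$$
Both terms are $O(\Psi(t))$, by (1) with $\eta=\lambda/2$.

This proves both assertions with $O$ in place of $o$. Applying them with a slightly larger $\kappa$ gives $o$. $\square$

**Remark.** No power is lost in $V$ if a subexponential $B$ with finite mean has an eventually nonincreasing hazard rate, as in [7]. In that case $I(x)=\int_0^\infty\overline B(x+u)\,du$ is log-convex on some $[x_0,\infty)$. So, with some $C\ge1$,
$$I(x)I(y)\le I(x_0)I(x+y-x_0)\le CI(x+y),\qquad x,y\ge x_0 .$$
For $0<\vartheta<1$ and $A\ge x_0$ it follows that
$$\int_t^\infty f_A^{*m}(x)\,dx\le I(t)^\vartheta\Big(C\int_A^\infty\frac{\overline B(x)}{I(x)^\vartheta}\,dx\Big)^m=I(t)^\vartheta\Big(\frac{CI(A)^{1-\vartheta}}{1-\vartheta}\Big)^m .$$
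Lemma 1 and the preceding proof give $V=O(I^\vartheta)$ for every $\vartheta<1$. Hence $\log V\sim\log\varphi$.

### 4.2 Subexponential tails. A staircase example

The proof of Lemma 2 suggests the shape of an extremal distribution. Its tail should be nearly flat on intervals of length $X$ and should drop by a factor $X^{-\alpha}$ between them. We mix infinitely many such staircases, on widely separated scales. The $j$-th step also carries a factor $j^{-2}$, the classical device for making a geometric sequence comparable with its own convolution (cf. [10]).

In the construction we allow $\alpha\ge1$. Choose weights $0<p_k\le2^{-k}$ and numbers $\ell_k$, for $k\ge1$. Put $X_k=e^{\ell_k}$ and $X_0=2$. We require
$$\ell_k\ge\max\{8,X_{k-1}\},\qquad\ell_k(2+\alpha\ell_k^2)\le X_k. \tag{11}$$
Let $g_k$ be the continuous nondecreasing function on $[0,\infty)$ that vanishes on $[0,1-1/\ell_k]$, is linear on $[1-1/\ell_k,1]$, and satisfies $g_k(u+1)=g_k(u)+1$. For $x\ge0$ put
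$$w_k(x)=p_k\Big(1+\frac x{X_k}\Big)^{-2}X_k^{-\alpha(1+g_k(x/X_k))}\quad(k\ge1),\qquad w_0(x)=p_0e^{-x},$$
where $p_0=1-\sum_{k\ge1}w_k(0)\in(0,1)$. Define
$$\overline B(x)=\sum_{k\ge0}w_k(x). \tag{12}$$
Let $B_k$ be the measure on $(0,\infty)$ with tail $w_k$, and set $w_k(x)=w_k(0)$ for $x<0$. Then $B=\sum B_k$ is an absolutely continuous probability distribution.

**Lemma 3.** *The distribution (12) is subexponential, and $ES^\alpha<\infty$.*

*Proof.* We use three estimates, valid for $k\ge1$. First, $\log w_k$ has Lipschitz constant at most $(2+\alpha\ell_k^2)/X_k\le1/\ell_k$, so
$$w_k(t-y)\le e^{y/\ell_k}w_k(t),\qquad t,y\ge0. \tag{13}$$
Second, $1+g_k(u)\ge u$, so
$$w_k(x)\le p_ke^{-\ell_kx/X_k},\qquad x\ge0. \tag{14}$$
Third,
$$\int X_k^{\alpha\lceil y/X_k\rceil}B_k(dy)\le\sum_{j\ge1}X_k^{\alpha j}w_k((j-1)X_k)=p_k\sum_{j\ge1}j^{-2}\le2p_k. \tag{15}$$
Since $jX_k\le X_k^j$ for $j\ge1$, (15) gives $\int y^\alpha B_k(dy)\le2p_k$. Hence $ES^\alpha<\infty$.

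Now consider $B_k*B_k$. For $t,y\ge0$ let $t'=\max\{t-y,t/2\}$. Then $1+t/X_k\le2(1+t'/X_k)$ and $g_k(t/X_k)-g_k(t'/X_k)\le\lceil y/X_k\rceil$. Therefore
$$w_k(t')\le4X_k^{\alpha\lceil y/X_k\rceil}w_k(t).$$
If $x+y>t$ and $x\ge y$, then $x>t'$. By symmetry and (15),
$$(B_k*B_k)(t,\infty)\le2\int w_k(t')\,B_k(dy)\le16p_kw_k(t).$$

We estimate $B_i*B_k$, $i<k$, by (13). Summing over all pairs gives
$$P(S_1+S_2>t)\le(1+t)e^{-t}+\sum_{k\ge1}d_kw_k(t),\qquad d_k=16p_k+2\sum_{0\le i<k}\int e^{y/\ell_k}B_i(dy).$$
For $i<k$ we have $e^{y/\ell_k}\le e^{y/X_i}$. Moreover $\int e^{y/X_i}B_i(dy)\le2p_i$, by (15) for $i\ge1$ and directly for $i=0$. So every $d_k$ is finite, and by dominated convergence $d_k\to2\sum_iB_i(0,\infty)=2$.

Finally, (13) and (11) give $\overline B(t)\ge w_{k+1}(0)e^{-t/X_k}$ for every $k\ge0$. Together with (14), this shows that $(1+t)e^{-t}$ and each individual $w_k(t)$ are $o(\overline B(t))$. Hence
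$$\limsup_{t\to\infty}\frac{P(S_1+S_2>t)}{\overline B(t)}\le\limsup_{k\to\infty}d_k=2 .\qquad\square$$

We next estimate the tails at the beginning of a step. Write $X=X_k$ and $\ell=\ell_k$. Take an integer $m$ with $2\le m\le\ell/4$, and put $t=(m-1)X$. For $x\ge t$ the terms of (12) satisfy
$$w_i(x)\le\begin{cases}p_ie^{-x/\ell},&i<k,\\ \frac12X^{-\alpha m}(1+x/X)^{-2},&i=k,\\ p_iX_i^{-\alpha}(1+x/X_i)^{-2},&i>k.\end{cases}$$
Summing and integrating, we get
$$\overline B(t)\le\tfrac12X^{-\alpha m}+r_k,\qquad I(t)\le\tfrac12X^{1-\alpha m}+r_k,\qquad r_k=2\ell e^{-X/\ell}+\sum_{i>k}p_iX_i^{1-\alpha}. \tag{16}$$

On the first step we have the lower bound
$$\overline B(x)\ge\tfrac14p_kX^{-\alpha},\qquad0\le x\le(1-1/\ell)X. \tag{17}$$
The interval $[(1-2/\ell)X,(1-1/\ell)X]$ has length $X/\ell$. Since $2m/\ell\le1/2$, a sum of $m$ of its points lies in $(t,t+X)$. Keep only the term $c^{*m}$ in Theorem 1, and use (2) and (17):
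$$\lambda\int_t^{t+X}\overline G(x)\,dx\ge\beta_k^m,\qquad\beta_k=\frac{\lambda e^{-\rho}p_kX^{1-\alpha}}{4\ell}.$$
As $\overline F\ge\overline G$ and $\overline G$ is nonincreasing,
$$\lambda V(t)\ge\beta_k^m,\qquad\lambda\overline G(t)\ge\beta_k^m/X. \tag{18}$$

*Proof of Theorem 3.* Let $\alpha>1$. Take $p_k=2^{-k}$ and $\ell_{k+1}=X_k$, with $\ell_1$ so large that (11) holds for all $k$. This distribution does not depend on $\lambda$. As $k\to\infty$ we have $k=o(\log\ell)$ and
$$r_k\le2\ell e^{-X/\ell}+e^{-(\alpha-1)X}=o(e^{-\alpha\ell^2}).$$

Let $a$ and $H$ be as in cases I and II of Section 4.1, and choose
$$m=\lfloor a\ell/\log\ell\rfloor,\qquad t=(m-1)X .$$
Then $2\le m\le\ell/4$ for large $k$, and
$$\log\beta_k^m=-(\alpha-1)m\ell-m(\log\ell+O(k))=-(\alpha-1)m\ell-(a+o(1))\ell. \tag{19}$$
Put $L=\alpha m\ell$ in case I and $L=(\alpha m-1)\ell$ in case II. By (16), $H(t)\le e^{-L}$ for large $k$.

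Let $Y=\overline G(t)$ in case I and $Y=V(t)$ in case II. In both cases (18) and (19) give
$$\log Y\ge-\theta L-(2a+o(1))\ell .$$
Since $L\sim\alpha a\ell^2/\log\ell$, we have $\log L\sim2\log\ell$ and $\Lambda(L)\sim\sqrt{2\alpha a}\,\ell$. Thus $2a\ell\sim\sqrt{2a/\alpha}\,\Lambda(L)$. As $\Phi_\kappa$ is increasing,
$$\frac Y{\Phi_\kappa(H(t))}\ge\frac Y{\Phi_\kappa(e^{-L})}\ge\exp\Big\{\big(\kappa-\sqrt{2a/\alpha}-o(1)\big)\Lambda(L)\Big\}.$$
The right side tends to infinity when $\kappa>\sqrt{2a/\alpha}$. In case II, (3) and (4) allow us to replace $I$ by $\varphi$. $\square$

### 4.3 Subexponential tails with only a finite mean

*Proof of Theorem 4.* Use (12) with $\alpha=1$, choosing the parameters in turn. Start with $p_1=1/2$. Given $p_k$, take $\ell_k$ so large that (11) holds and
$$\psi(k/X_k)\le p_k^2/k .$$
Then put $p_{k+1}=2^{-k-1}/X_k$. By Lemma 3, $B$ is subexponential and has finite mean.

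Here $r_k=o(1/X_k)$. So (16) with $m=2$, together with (3), gives $\varphi(X_k)\le\lambda/X_k\le k/X_k$ for large $k$.

The bound (17) holds on $(X_k/2,3X_k/4]$, and the sum of two points of this interval exceeds $X_k$. Keeping the term $c^{*2}$ in Theorem 1, we obtain
$$\lambda V(X_k)\ge(\lambda e^{-\rho}p_k/16)^2 .$$
Hence $V(X_k)/\psi(\varphi(X_k))\ge\lambda e^{-2\rho}k/256\to\infty$. $\square$

### 4.4 The single-server system

Consider a first-come-first-served $GI/G/1$ system with service distribution $B$ and interarrival time $T$, where $b<ET<\infty$. Let $W$ be the stationary waiting time. The Pakes–Veraverbeke formula
$$P(W>t)\sim\frac{I(t)}{ET-b}$$
holds when the integrated tail distribution of $B$ is subexponential [11, 12]. By Korshunov's converse [13] and the example of [7], subexponentiality of $B$ is not sufficient. The estimates above give the exact extent of the possible failure.

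**Theorem 5.** *Let $b<ET<\infty$. Under the conditions of Theorem 2 on $B$,*
$$P(W>t)=o\big(\Phi_\kappa(I(t))\big)\qquad\text{if }0\le\kappa<\kappa_V .$$
*For the distribution constructed in Theorem 3, and every such $T$,*
$$\limsup_{t\to\infty}\frac{P(W>t)}{\Phi_\kappa(I(t))}=\infty\qquad\text{if }\kappa>\kappa_V .$$
*In particular, for that distribution, $\liminf_{t\to\infty}\log P(W>t)/\log I(t)=1-1/\alpha$.*

*Proof.* The variable $W$ is distributed as the supremum of the random walk with step $\xi=S-T$. Let $\nu$ be the defective distribution of its first strict ascending ladder height, of mass $q\in(0,1)$. Let $H_-$ be the renewal measure of the absolute values of its weak descending ladder heights, which have finite positive mean. The classical ladder identities (see [7, Sections 2–4]) are
$$P(W>t)=(1-q)U_\nu(t,\infty),\qquad\nu(x,\infty)=\int_{[0,\infty)}P(\xi>x+y)\,H_-(dy).$$

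By the elementary renewal theorem and the atom of $H_-$ at zero, $H_-[0,y)$ lies between two positive multiples of $1+y$ for all $y>0$. Thus $\nu(x,\infty)$ lies between two positive multiples of $P(\xi>x)+E(\xi-x)^+$. This expression is at most $\overline B(x)+I(x)$, and at least $P(T\le t_0)I(x+t_0)$ for any $t_0\ge0$. By Property 1 there are $K_1,K_2>0$ with
$$K_1I(x)\le\nu(x,\infty)\le K_2I(x),\qquad x\ge0. \tag{20}$$

For the upper bound, choose $x_0\ge0$ with $K_2I(x_0)=q$, and let $\tilde\nu$ have density $K_2\overline B(x)\mathbf 1\{x>x_0\}$. Its mass is $q$ and its tail is $\min\{q,K_2I(x)\}\ge\nu(x,\infty)$. Convolution preserves stochastic order, so $U_\nu(t,\infty)\le U_{\tilde\nu}(t,\infty)$. Lemmas 1 and 2 in case II, applied to $\tilde\nu$ with a slightly larger $\kappa$, give the first assertion.

For the lower bound, take $X,\ell,m,t$ as in case II of the proof of Theorem 3. By (20) and (17),
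$$U_\nu(t,\infty)\ge\nu\big((1-2/\ell)X,\infty\big)^m\ge\Big(\frac{K_1p_kX^{1-\alpha}}{4\ell}\Big)^m .$$
The logarithm of the right side has the asymptotics (19), so the rest of that proof applies with $Y=P(W>t)$. The last assertion follows from the first two. $\square$
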